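# Mixing Time of the Blocked Gibbs Sampler in Equal-Variance Normal Mixtures: Ties, Rounding, and the Hidalgo Stamps

Claude

*Autonomous unpublished manuscript*

We study how fast the blocked Gibbs sampler of Ishwaran and James (2002) converges in the normal mixture model with a common inverse gamma variance. Suppose the $n$ observations are bounded by $\log n$ in absolute value and take $D$ distinct values, and the truncation level satisfies $2D+2\le N\le n$. We consider all starting laws with density at most $\exp(n^3)$ relative to the posterior. The logarithm of the mixing time then equals, up to $O(N\log^2 n)$, the depth of the deepest valley of a one-dimensional penalized profile likelihood. For light-tailed data rounded to a grid of width $h\asymp n^{-1/2}$, and for $5h^{-1}\log n\le N=o(n/\log^2 n)$, this gives the exact exponential growth rate of the mixing time. The rate does not depend on the sampling density, and it is positive exactly when the limit of $nh^2$ exceeds an explicit threshold. We also revisit the Hidalgo stamp data. Under the published default prior and units, the posterior probability of twelve or fewer clusters is below $10^{-82}$, although the published output has eight.

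**Key Words:** Critical depth; Dirichlet process; Metastability; Nonparametric MLE; Theta function; Truncation.

## 1. INTRODUCTION

The blocked Gibbs sampler (Ishwaran and Zarepour 2000; Ishwaran and James 2001) is a standard method for fitting Dirichlet process mixtures. Ishwaran and James (2002) developed it for normal mixtures and recommended it on two grounds: the truncation is accurate, and the chain mixes well. The first ground now has a substantial theory. See Campbell, Huggins, How, and Broderick (2019), and also Ascolani (2026), who showed that order $\log n$ terms reproduce the posterior clustering when the data come from a finite location mixture with a known kernel.

Less is known about the second. Hastie, Liverani, and Richardson (2015) documented slow mixing empirically. Tosh and Dasgupta (2014) proved exponential lower bounds for a collapsed finite mixture sampler on specially constructed datasets, and Tosh and Dasgupta (2019) proved that posterior sampling is hard for worst-case data. We know of no earlier result that identifies the exponential rate of the mixing time for a Dirichlet process mixture sampler.

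This article finds that rate for an iid sample recorded to finite precision. Rounding is already known to disturb methods built on densities. It can drive a cross-validated bandwidth to zero (Silverman 1986; Chiu 1991), make a posterior improper (Fernández and Steel 1999), and add components to a fitted mixture (Alston and Mengersen 2010). Our concern is its effect on computation when the posterior is proper.

### 1.1 THE MODEL AND THE SAMPLER

We use the equal-variance model of Ishwaran and James (2002, sec. 2.3). For data $\mathbf X=(X_1,\dots,X_n)$,

$$
\begin{aligned}
(X_i\mid\boldsymbol\mu,\tau,\mathbf K)&\overset{\rm ind}{\sim}{\rm N}(\mu_{K_i},\tau), &
(K_i\mid\mathbf p)&\overset{\rm iid}{\sim}\textstyle\sum_{k=1}^N p_k\delta_k,\\
(\mu_k\mid\theta)&\overset{\rm iid}{\sim}{\rm N}(\theta,\sigma_\mu), &
\theta&\sim{\rm N}(0,A),\\
\tau^{-1}&\sim{\rm Gamma}(a,b), &
\alpha&\sim{\rm Gamma}(\eta_1,\eta_2).
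\end{aligned}\tag{1.1}
$$

Here $p_k=V_k\prod_{l<k}(1-V_l)$, where $V_1,\dots,V_{N-1}$ are iid ${\rm Beta}(1,\alpha)$ and $V_N=1$. Gamma laws are given by shape and rate, and the hyperparameters are fixed unless stated otherwise. The case $N=\infty$ is the Dirichlet process. We write $m_N(\mathbf X)$ for the marginal density and $\pi=\pi_N$ for the posterior.

A *sweep* of the sampler draws the six blocks $\boldsymbol\mu,\tau,\mathbf K,\mathbf p,\alpha,\theta$ in turn from their full conditionals. The draw for the variance is

$$
(\tau^{-1}\mid\text{rest})\sim{\rm Gamma}\left(a+\frac n2,\ b+\frac{\rm RSS}{2}\right),\qquad {\rm RSS}=\sum_{i=1}^n(X_i-\mu_{K_i})^2.\tag{1.2}
$$

The state space is not compact, so arbitrarily remote starting points must be excluded. We define $t_{\rm mix}$ as the least $t\ge1$ such that $t$ sweeps bring the chain within total variation distance $1/4$ of $\pi$, from every initial law whose density relative to $\pi$ is at most $\exp(n^3)$.

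### 1.2 OUTLINE AND CONTRIBUTIONS

Section 2 gives matching upper and lower bounds on $t_{\rm mix}$ for a fixed dataset with many ties (Theorem 1). Section 3 evaluates these bounds for rounded data (Theorem 2). It also gives conditions under which no adequate truncation level lets a chain started near the true mixture reach the Dirichlet process posterior in subexponential time (Corollary 1). Section 4 gives a finite-sample result for the stamp data (Theorem 3). Proofs are collected in the Appendix.

## 2. MIXING TIME AND THE PROFILE LIKELIHOOD

Let $\phi(\cdot\mid\mu,\tau)$ be the normal density with mean $\mu$ and variance $\tau$. For a mixing distribution $Q$ put

$$
f_{Q,\tau}(x)=\int\phi(x\mid\mu,\tau)\,dQ(\mu),\qquad l_n(Q,\tau)=\sum_{i=1}^n\log f_{Q,\tau}(X_i).
$$

Let $L(\tau)=\max_Q l_n(Q,\tau)$ be the log-likelihood of the nonparametric MLE at variance $\tau$. Adding the log prior density of $\log\tau$, up to a constant, gives the penalized profile

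$$
\Lambda(\tau)=L(\tau)-a\log\tau-b/\tau.
$$

For a function $g$ on an interval, define

$$
{\rm depth}(g)=\sup_{t_1\le t_2\le t_3}\big[\min\{g(t_1),g(t_3)\}-g(t_2)\big].
$$

This is zero when $g$ is monotone or unimodal. Set $\Delta_n={\rm depth}(\Lambda)$.

**Theorem 1.** *There are constants $C$ and $n_0$, depending only on the hyperparameters, with the following property. Suppose that $n\ge n_0$, that the data take $D$ distinct values, that $R=\max_i|X_i|\le\log n$, and that $2D+2\le N\le n$. Then*

$$
\big|\log t_{\rm mix}-\Delta_n\big|\le CN(R^2+\log n).
$$

For fixed $N$ and bounded data, the theorem determines $t_{\rm mix}$ up to a polynomial factor. Label switching, the updates for $\alpha$ and $\theta$, and local maxima in the means all fall within the error term. The leading term can be found before the sampler is run, by solving a concave maximization problem for each $\tau$.

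**Remark 1.** That a critical depth governs a spectral gap is familiar from simulated annealing (Holley and Stroock 1988), and our chaining argument follows that idea. Here the dimension may grow with $n$, the chain is not reversible, and its steps are not local. The reduction to one dimension uses the geometry of mixture likelihoods (Lindsay 1983), in the way that Venturi, Bandeira, and Bruna (2019) used convexity to exclude spurious valleys in wide neural networks. We also use a weak Poincaré inequality (see Andrieu, Lee, Power, and Wang 2022) and the view of a sweep as a product of projections (see Chlebicka, Łatuszyński, and Miasojedow 2025).

## 3. ROUNDED DATA

Let $W_1,\dots,W_n$ be iid with density $f_0$, and let $X_i$ be the multiple of $h=h_n$ nearest to $W_i$. Model (1.1) is fitted to the $X_i$ as though they were exact.

### 3.1 THE EXACT EXPONENT

Define

$$
\vartheta(s)=\sum_{j\in\mathbb Z}\phi(j\mid0,s)=1+2\sum_{j\ge1}e^{-2\pi^2j^2s},\qquad
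v(s)=\frac1{\vartheta(s)}\sum_{j\in\mathbb Z}j^2\phi(j\mid0,s).
$$

The second expression for $\vartheta$ is the Poisson summation formula, and it shows that $\vartheta$ decreases to 1.

Placing a component of variance $sh^2$ at every grid point raises the likelihood of each observation by a factor of about $\vartheta(s)$. The prior charges $b/(sh^2)$ for this on the log scale. With $\lambda=nh^2/b$, the net gain per observation is

$$
\Psi_\lambda(s)=\log\vartheta(s)-\frac1{\lambda s}.
$$

Let $\gamma(\lambda)={\rm depth}(\Psi_\lambda)$, and define

$$
\lambda_1=\frac{2}{\max_s\{s-v(s)\}},\qquad \lambda_2=\frac1{\max_s\, s\log\vartheta(s)}.
$$

**Theorem 2.** *Let $f_0$ be any density with $E\,e^{|W_1|}<\infty$. Suppose that $nh^2/b\to\lambda\in(0,\infty)$ and that $5h^{-1}\log n\le N=o(n/\log^2n)$. Then*

$$
n^{-1}\log t_{\rm mix}\to\gamma(\lambda)\quad\text{in probability}.
$$

*Moreover, $\gamma(\lambda)>0$ if and only if $\lambda>\lambda_1$.*

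The exponent does not involve $f_0$, the truncation level within the stated range, or any hyperparameter other than $b$.

Numerical evaluation, which the proofs do not use, gives $\lambda_1\approx22.2$ and $\lambda_2\approx34.1$. It also gives $\gamma(25)\approx0.017$, $\gamma(\lambda_2)\approx0.109$, and $\gamma(100)\approx0.028$. At $\lambda_1$ the function $\Psi_\lambda$ develops a local peak, which corresponds to a density with a spike at each grid point. At $\lambda_2$ this peak overtakes the value $\Psi_\lambda(\infty)=0$ attained by smooth densities.

### 3.2 THE CHOICE OF TRUNCATION LEVEL

Theorem 2 concerns large $N$. Above $\lambda_2$, other choices of $N$ do not help in approximating the Dirichlet process posterior.

Suppose that $f_0=\sum_{k=1}^dp_{k,0}\,\phi(\cdot\mid\mu_{k,0},\tau_0)$ with positive weights, so that the model is correct apart from rounding. Let $\mathcal N_\epsilon$ be the set on which $\tau$, $p_1,\dots,p_d$, and $\mu_1,\dots,\mu_d$ are all within $\epsilon$ of their true values.

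**Corollary 1.** *For such an $f_0$, let $nh^2/b\to\lambda\in(\lambda_2,\infty)$. There are $S,c,\epsilon>0$ such that the following hold with probability tending to one.*

*(a) The Dirichlet process posterior satisfies $\pi_\infty(\tau\ge Sh^2)\le e^{-cn}$.*

*(b) For every $N\ge d$, start the sampler from the prior conditioned on $\mathcal N_\epsilon$, with $\mathbf K$ drawn from its full conditional. With probability at least $1-e^{-cn}$, the chain has $\tau\ge Sh^2$ throughout its first $e^{cn}$ sweeps.*

The prior probability of $\mathcal N_\epsilon$ is bounded below uniformly in $N\ge d$. Thus a chain started in the same way from the unconditioned prior also remains at a total variation distance bounded away from zero for $e^{cn}$ sweeps.

**Remark 2.** The proof of (b) uses only that $\tau$ is updated by (1.2) and that the other steps preserve the posterior. Adding label-swapping or split-merge moves that leave $\tau$ fixed does not change the conclusion.

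## 4. THE HIDALGO STAMP DATA

The data of Izenman and Sommer (1988) are the thicknesses of 485 stamps, recorded to 0.001 mm. Ishwaran and James (2002, sec. 4 and table 1) analyzed them in units of mm $\times\,100$. In these units $h=0.1$, there are 62 distinct values between 6.0 and 13.1, and the standard deviation is about 1.5. Their default analysis used (1.1) with

$$
N=150,\quad a=b=0.01,\quad\eta_1=\eta_2=2,\quad A=1000,\quad\sqrt{\sigma_\mu}=4\times\text{(sample standard deviation)}.\tag{4.1}
$$

Thus $nh^2/b=485$, about fourteen times $\lambda_2$. The error term in Theorem 1 is too large to be informative at this sample size, but the posterior can be bounded directly.

**Theorem 3.** *Consider any 485 observations that are multiples of $0.1$, lie in $[6.0,13.1]$, take exactly 62 distinct values, and have standard deviation between $1.4$ and $1.6$. Under (1.1) and (4.1),*

$$
\pi_{150}\big(\sqrt\tau\ge0.05\big)<10^{-82}
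\qquad\text{and}\qquad
\pi_{150}\big(\mathbf K\text{ has at most 12 distinct values}\big)<10^{-82}.
$$

The penalized estimates published for this prior are draws with eight occupied components, selected from 25,000 sweeps. A chain in equilibrium would produce even one such draw with probability below $10^{-77}$. If the analysis used the stated units and prior, its output therefore describes a region of negligible posterior mass.

This is not an argument against the eight-point description of the stamps. That description is more sensible than the exact posterior, whose bandwidth is less than half the recording unit.

**Remark 3.** A uniform prior on $[0,T]$ for the common variance is no remedy. Formula (A.10) shows that it gives $m_N(\mathbf X)=\infty$ whenever $N\ge D$ and $n-D\ge2$. This is an instance of the phenomenon described by Fernández and Steel (1999).

## 5. DISCUSSION

The good mixing reported for the blocked Gibbs sampler cannot be turned into a guarantee that covers rounded data. Perturbing each observation by $O(n^{-1/2})$ is enough to make the mixing time exponential, and Theorem 2 gives both the threshold and the rate. A small value of $b$, usually chosen to make the prior vague, lowers the sample size at which the threshold is crossed.

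In practice we suggest computing $nh^2/b$ and plotting $\Lambda$ down to $\tau=2b/(n+2a)$. A second peak at a bandwidth below $h$ indicates that the data should be modeled as interval censored.

Some questions remain open. Below $\lambda_1$ we have shown that the mixing time is subexponential, but not that it is polynomial. The upper bound requires $N\ge2D+2$, and we have not treated unequal variances.

## APPENDIX: PROOFS

Through the proof of Theorem 1, its assumptions are in force except in Lemma A.1. We take $n$ large and let $C$ denote constants depending only on the hyperparameters. Put

$$
M_n=N(R^2+\log n),\qquad F(Q,\tau)=l_n(Q,\tau)-a\log\tau-b/\tau.
$$

Projecting $Q$ onto $[-R,R]$ cannot lower $l_n$, and $l_n$ depends on $Q$ only through $D$ values of $f_{Q,\tau}$. By Carathéodory's theorem, $L(\tau)$ is attained with at most $D+1$ atoms in $[-R,R]$. In particular, $\Lambda$ is continuous.

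For $Q$ supported on $[-R,R]$, differentiation gives $\partial F/\partial\log\tau=(b+T/2)/\tau-a-n/2$ for some $T\in[0,4nR^2]$. Hence $\Lambda$ increases on $(0,\tau_-]$ and decreases on $[\tau_+,\infty)$, where

$$
\tau_-=\frac{2b}{n+2a},\qquad\tau_+=\frac{2b+4nR^2}{n+2a}.\tag{A.1}
$$

Both the maximum and the depth of $\Lambda$ are therefore attained within $[\tau_-,\tau_+]$. The bound $\phi\le(2\pi\tau)^{-1/2}$, together with the choice of the empirical distribution for $Q$, gives $-n\log n\le L(\tau)+\frac n2\log(2\pi\tau)\le0$. Thus $|\Lambda|\le Cn\log n$ on $[\tau_-,\tau_+]$, and $\Delta_n\le Cn\log n$.

**Lemma A.1.** *Let $n\ge14$, and let $N$ and the data be arbitrary. Suppose the initial law has density at most $G$ relative to $\pi$ and is carried by $\{\tau>t\}$ or by $\{\tau<t\}$. The probability that $\tau$ crosses $t$ in the first $j$ sweeps is at most*

$$
Gj\,\frac{b^a}{\Gamma(a)}\,\frac{e^{\Lambda(t)}}{m_N(\mathbf X)}.
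$$

**Proof:** By (1.2), the conditional density $g$ of $w=\log\tau$ is log-concave. At its mode $\bar w$ it equals $\kappa^\kappa e^{-\kappa}/\Gamma(\kappa)$, where $\kappa=a+n/2\ge7$. This is at least one by Stirling's bound.

Let $w_0=\log t$. If $w_0\ge\bar w$, log-concavity gives $g(w_0+u)/g(w_0)\le g(\bar w+u)/g(\bar w)$ for $u\ge0$. Integrating, the conditional mass above $w_0$ is at most $g(w_0)$. If $w_0\le\bar w$, the same holds for the mass below $w_0$. In either case the product of the two masses is at most $g(w_0)$.

Now average over the other variables. In equilibrium, one update crosses $t$ in a given direction with probability at most the posterior density of $w$ at $w_0$. That density is at most $b^ae^{\Lambda(t)}/\{\Gamma(a)m_N(\mathbf X)\}$. Every update preserves the bound $G$ on the density of the chain, so a union bound finishes the proof. □

Let $\mathcal M$ be the set of points $u=(\mathbf p,\boldsymbol\mu,\tau)$ with $\mathbf p$ in the closed simplex, $\boldsymbol\mu\in[-R,R]^N$, and $\tau>0$. Regard $F$ as a function on $\mathcal M$, and fix a maximizer $u^*$, with variance $\tau^*$.

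**Lemma A.2.** *Every $u\in\mathcal M$ is joined to $u^*$ by a continuous path in $\mathcal M$ on which $F\ge F(u)-\Delta_n-1$.*

**Proof:** We first join two points with the same $\tau$ by a path on which $F$ is at least the smaller endpoint value.

At either endpoint, consider the probability vectors that give the same $D$ values of $f_{Q,\tau}$ with the same means. They form a polytope, which has a vertex with at most $D+1$ nonzero entries. Move linearly to such a vertex. This leaves $F$ unchanged.

Let $I$ and $I'$ be the resulting supports. A component of weight zero can be moved freely. So the weight of any component can be handed to an unused label, by moving that label's mean to the same place and transferring the weight. Since $N\ge|I|+|I'|$, we can make the supports disjoint in this way.

Next place the means indexed by $I'$ at their target values, interpolate the weights linearly, and then move the remaining means. Concavity of $l_n$ in the weights proves the claim.

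Now start from $u$ and move at fixed $\tau$ to a maximizer, where $F=\Lambda(\tau)$. Change $\tau$ toward $\tau^*$ by a step that alters $F$ by at most one, maximize again, and repeat. By uniform continuity on compact sets, finitely many steps reach $u^*$. Between $\tau$ and $\tau^*$ we have $\Lambda\ge\Lambda(\tau)-\Delta_n\ge F(u)-\Delta_n$, which gives the bound. □

We next change coordinates within the blocks. Put

$$
w=\log\tau,\qquad y_0=-\log\alpha,\qquad y_k=\log\{-\log(1-V_k)\}\quad(1\le k<N).
$$

Let $z=(\boldsymbol\mu,\theta,y_0,\dots,y_{N-1},w)\in\mathbb R^{N'}$, where $N'=2N+2$. With $\psi(x)=e^x-x$, define the convex function

$$
J(z)=\sum_{k=1}^N\frac{(\mu_k-\theta)^2}{2\sigma_\mu}+\frac{\theta^2}{2A}+\sum_{k=1}^{N-1}\psi(y_k-y_0)+\eta_1y_0+\eta_2e^{-y_0}.
$$

Note that $J\ge-C$. The posterior density of $(z,\mathbf K)$ is $e^{-U}/Z$, where

$$
U(z,\mathbf K)=J(z)+aw+be^{-w}-\sum_{i=1}^n\log\{p_{K_i}\phi(X_i\mid\mu_{K_i},\tau)\}.
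$$

The normalizing constant satisfies $Z=e^{O(N)}m_N(\mathbf X)\le e^{Cn\log n}$. Write $\rho(z)=\sum_{\mathbf K}e^{-U(z,\mathbf K)}$, so that $\log\rho=F-J$. Call $z$ *admissible* if $\rho(z)\ge e^{-2n^4}$, and let $\delta=n^{-9}$.

**Lemma A.3.** *(i) We have $\|z\|_\infty\le C\{U(z,\mathbf K)+n^2\}$.*

*(ii) If $U(z,\mathbf K)\le4n^4$ and $\|z'-z\|_\infty\le\delta$, then $|U(z',\mathbf K)-U(z,\mathbf K)|\le\log2$.*

*(iii) Let $z$ be admissible. Then $\|z\|_\infty\le Cn^4$, the terms with $U(z,\mathbf K)\le3n^4$ make up at least half of $\rho(z)$, and $\rho(z')\ge\rho(z)/4$ whenever $\|z'-z\|_\infty\le\delta$.*

**Proof:** Let $\bar U=U+n^2$. The terms $T_1=e^{-w}{\rm RSS}/2$ and $T_2=-\sum_i\log p_{K_i}$ of $U$ are nonnegative. Also $\psi(x)\ge\max(|x|,e^x/2)$, and

$$
\eta_1y_0+\eta_2e^{-y_0}\ge\frac{|y_0|+e^{-y_0}}C-C,\qquad
\left(a+\frac n2\right)w+be^{-w}\ge\frac{|w|+e^{-w}}C-Cn\log n.
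$$

Hence $\bar U\ge n^2/2$, and each of

$$
\theta^2,\ \ (\mu_k-\theta)^2,\ \ |y_0|,\ \ e^{-y_0},\ \ |y_k-y_0|,\ \ e^{y_k-y_0},\ \ |w|,\ \ e^{-w},\ \ T_1,\ \ T_2
$$

is at most $C\bar U$. This proves (i).

We have $|\partial T_1/\partial\mu_k|\le T_1+ne^{-w}$. Since $-\log(1-V_k)=e^{y_k}$ and $|d\log V_k/dy_k|\le1$, we also have $|\partial T_2/\partial y_k|\le T_2+n$. Every partial derivative of $U$ is thus at most $Cn\bar U$ in absolute value, and $\|\nabla U\|_1\le C\bar U^2$. So $1/\bar U$ is $C$-Lipschitz for $\|\cdot\|_\infty$. In the setting of (ii), the change in $U$ is then at most $Cn^8\delta\le\log2$.

The terms with $U>3n^4$ sum to at most $N^ne^{-3n^4}$. Part (iii) follows from this, (i), and (ii). □

Call $z$ *regular* if $\theta=y_0=0$, all $|\mu_k|\le R$, and $n^{-3}\le V_k\le1-n^{-3}$ for all $k<N$. At regular points $J\le CM_n$.

For $u=(\mathbf p,\boldsymbol\mu,\tau)\in\mathcal M$, let $z(u)$ be the point with the same means and variance, with $\theta=y_0=0$, and with weights $p_k^\circ=(1-Nn^{-3})p_k+n^{-3}$. This point is regular and depends continuously on $u$. Replacing $\mathbf p$ by $\mathbf p^\circ$ lowers $l_n$ by at most one, so

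$$
\log\rho(z(u))\ge F(u)-CM_n.\tag{A.2}
$$

Take $u$ to be a maximizer at variance $t\in[\tau_-,\tau_+]$. Then $z(u)$ is admissible. Integrating the last bound of Lemma A.3(iii) over half of the cube around $z(u)$ gives

$$
\min\{\pi(\tau<t),\ \pi(\tau>t)\}\ge Z^{-1}e^{\Lambda(t)-CM_n}.\tag{A.3}
$$

In particular, $Z\ge e^{-Cn\log^2n}$. By Lemma A.3(i),

$$
\pi(U>n^4)\le Z^{-1}e^{-n^4/2}N^ne^{n^2/2}\int e^{-\|z\|_\infty/C}\,dz\le e^{-n^4/3}.\tag{A.4}
$$

**Lemma A.4.** *Every $z\in\mathbb R^{N'}$ is joined to $z(u^*)$ by a continuous path on which $\log\rho\ge\log\rho(z)-\Delta_n-CM_n$.*

**Proof:** The path has four stages.

First, project $\mu_1,\dots,\mu_N,\theta$ onto a common interval that initially contains them all and shrinks continuously to $[-R,R]$. Likewise project $y_0,\dots,y_{N-1}$ onto a common interval that shrinks to the range corresponding to $n^{-3}\le V\le1-n^{-3}$. For large $n$ this range contains the minimizer of $\eta_1y_0+\eta_2e^{-y_0}$. Projection shrinks differences without reversing their signs, so $J$ does not increase. No $\phi(X_i\mid\mu_k,\tau)$ decreases. Each $V_k$ and each $1-V_k$ retains at least a fraction $1-n^{-3}$ of its initial value. Hence $l_n$ falls by at most one.

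Second, move $(\theta,y_0)$ linearly to $(0,0)$. This leaves $F$ unchanged and ends at a regular point. By convexity, $J\le\max\{J(z),CM_n\}$ throughout.

Third, move the current weights $\mathbf p$ linearly to $\mathbf p^\circ$. The regularity constraints on $V_k=p_k/\sum_{l\ge k}p_l$ are linear in $\mathbf p$, so the path stays regular. Again $l_n$ falls by at most one.

We are now at $z(u)$ for some $u\in\mathcal M$ whose value of $F$ is at least the initial value minus one. The fourth stage is the image under $z(\cdot)$ of the path in Lemma A.2. The result follows from (A.2) and $J(z)\ge-C$. □

**Proof of Theorem 1:** *Lower bound.* We may assume that $\Delta_n>0$. Let $\tau_1<\tau_2<\tau_3$ in $[\tau_-,\tau_+]$ attain the depth. Of the sets $\{\tau<\tau_2\}$ and $\{\tau>\tau_2\}$, let $\mathcal S$ be one with $\pi(\mathcal S)\le1/2$. By (A.3), applied at $\tau_1$ or $\tau_3$,

$$
\pi(\mathcal S)\ge Z^{-1}\exp\{\Lambda(\tau_2)+\Delta_n-CM_n\}\ge e^{-n^3}.
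$$

So $\pi(\cdot\mid\mathcal S)$ is an allowed initial law. From it, the chain must leave $\mathcal S$ within $t_{\rm mix}$ sweeps with probability at least $1/4$. Lemma A.1 with $G=1/\pi(\mathcal S)$ now gives $t_{\rm mix}\ge e^{\Delta_n-CM_n}$.

*Upper bound.* Let $P_j$ be conditional expectation under $\pi$ given all blocks except the $j$th. For a bounded function $g$, put

$$
\mathcal E(g)=\sum_{j=1}^6\|g-P_jg\|^2,
$$

with norms in $L^2(\pi)$. Let $\mathcal G$ be the set of admissible points of $\delta\mathbb Z^{N'}$. By Lemma A.3(iii), $|\mathcal G|\le e^{CM_n}$. For $z\in\mathcal G$ define

$$
\mathcal A(z)=\{z':\|z'-z\|_\infty\le\delta\}\times\{\mathbf K:U(z,\mathbf K)\le4n^4\}.
$$

By Lemma A.3(ii), on $\mathcal A(z)$ the posterior is within a factor of two of the measure $\nu$ with density $e^{-U(z,\mathbf K)}/Z$. This density does not depend on $z'$, so $\nu$ is a product measure over the six blocks.

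Let $c_z$ be the $\nu$-average of $g$. The Efron–Stein inequality (Efron and Stein 1981; Steele 1986) states that the variance under a product measure is at most the sum, over blocks, of the expected conditional variances given the other blocks. Since $P_jg$ does not depend on block $j$, it yields $\int(g-c_z)^2d\nu\le\sum_j\int(g-P_jg)^2d\nu$. Therefore

$$
\int_{\mathcal A(z)}(g-c_z)^2\,d\pi\le4\,\mathcal E(g).\tag{A.5}
$$

Let $z,z'\in\mathcal G$ with $\|z-z'\|_\infty\le\delta$. Their cubes overlap in volume at least $\delta^{N'}$, and both label sets contain $\{\mathbf K:U(z,\mathbf K)\le3n^4\}$. Hence $\pi\{\mathcal A(z)\cap\mathcal A(z')\}\ge\delta^{N'}\rho(z)/(4Z)$. By (A.5),

$$
(c_z-c_{z'})^2\le\frac{64\,Z\,\mathcal E(g)}{\delta^{N'}\rho(z)}.\tag{A.6}
$$

The set $\{U\le n^4\}$ is covered by the sets $\mathcal A(z)$ with $\rho(z)\ge e^{-n^4}/2$. For such a $z$, sample the path of Lemma A.4 at points less than $\delta$ apart, round each coordinate down to the grid, and erase loops. By Lemma A.3(iii), this gives a chain of neighboring grid points on which $\rho\ge\rho(z)e^{-\Delta_n-CM_n}$. These points are admissible, so there are at most $|\mathcal G|$ of them. The chain ends at a point $z_*$ that does not depend on $z$.

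Apply (A.6) along the chain, and use $\pi\{\mathcal A(z)\}\le2(2\delta)^{N'}\rho(z)/Z$. This gives

$$
\pi\{\mathcal A(z)\}\,(c_z-c_{z_*})^2\le e^{\Delta_n+CM_n}\mathcal E(g).
$$

Summing over $z$, and using (A.4) and (A.5), we obtain

$$
{\rm Var}_\pi(g)\le\int(g-c_{z_*})^2d\pi\le B\,\mathcal E(g)+4e^{-n^4/3}\sup|g|^2,\qquad B=e^{\Delta_n+CM_n}.\tag{A.7}
$$

Suppose the chain has density $g_0\le e^{n^3}$ relative to $\pi$ at the start of a sweep. After the $j$th update its density is $g_j=P_jg_{j-1}$, which obeys the same bound. The $P_j$ are orthogonal projections, so

$$
{\rm Var}_\pi(g_0)-{\rm Var}_\pi(g_6)=\sum_{i=1}^6\|g_{i-1}-g_i\|^2.
$$

Because $g_j$ lies in the range of $P_j$,

$$
\|g_0-P_jg_0\|^2\le\|g_0-g_j\|^2\le j\sum_{i=1}^6\|g_{i-1}-g_i\|^2.
$$

A sweep therefore lowers the variance by at least $\mathcal E(g_0)/21$. By (A.7), the variance after $t$ sweeps is at most

$$
e^{2n^3-t/(21B)}+4e^{2n^3-n^4/3}.
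$$

For $t\ge63Bn^3$ this is below $1/4$. The total variation distance is at most half the square root of the variance, so $\log t_{\rm mix}\le\Delta_n+CM_n$. □

For data in $h\mathbb Z$, let $\hat q(x)$ be the relative frequency of $x$, and put

$$
\hat l=\sum_{i=1}^n\log\{\hat q(X_i)/h\},\qquad\varepsilon_n=\sum_{x\in h\mathbb Z}|\hat q(x+h)-\hat q(x)|.
$$

**Lemma A.5.** *For all $Q$ and all $s>0$,*

$$
l_n(Q,sh^2)\le\hat l+n\log\vartheta(s).\tag{A.8}
$$

*The empirical distribution $\hat Q$ satisfies*

$$
l_n(\hat Q,sh^2)\ge\hat l+n\log\vartheta(s)-n\varepsilon_n\sum_{j\in\mathbb Z}|j|e^{-j^2/(2s)}.\tag{A.9}
$$

**Proof:** Poisson summation gives

$$
h\sum_{x\in h\mathbb Z}\phi(x\mid\mu,sh^2)=1+2\sum_{j\ge1}e^{-2\pi^2j^2s}\cos(2\pi j\mu/h)\le\vartheta(s).
$$

Since $l_n-\hat l=n\sum_x\hat q(x)\log\{hf_{Q,sh^2}(x)/\hat q(x)\}$, Jensen's inequality gives (A.8).

For $Q=\hat Q$ and $\hat q(x)>0$, the ratio inside the logarithm is at least $\vartheta(s)-r(x)$, where

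$$
r(x)=\sum_j\phi(j\mid0,s)\,\{1-\hat q(x+jh)/\hat q(x)\}_+.
$$

The term $j=0$ vanishes, so $\vartheta(s)-r(x)\ge\phi(0\mid0,s)$. The logarithm is therefore at least $\log\vartheta(s)-r(x)/\phi(0\mid0,s)$. Finally, $\sum_x\hat q(x)r(x)\le\varepsilon_n\sum_j|j|\,\phi(j\mid0,s)$. □

**Proof of Theorem 2:** The moment condition gives $R\le\log n$ with probability tending to one. On this event $2D+2\le4h^{-1}\log n+4\le N$, and the error in Theorem 1 is $o(n)$. It remains to show that $\Delta_n/n\to\gamma(\lambda)$.

Let $q(x)=\Pr(X_1=x)$. By the Cauchy–Schwarz inequality,

$$
E\sum_x|\hat q(x)-q(x)|\le\left(\frac{3\log n}{nh}\right)^{1/2}+2\Pr(|X_1|>\log n)\to0.
$$

Also $\sum_x|q(x+h)-q(x)|\le\int|f_0(u+h)-f_0(u)|\,du\to0$. Hence $\varepsilon_n\to0$ in probability. By Lemma A.5, the function $\Psi_n(s)=\{\Lambda(sh^2)-\hat l\}/n$ converges in probability to $\Psi_\lambda(s)$, uniformly on compact subsets of $(0,\infty)$.

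Direct differentiation gives

$$
\Psi_\lambda'(s)=\frac1{s^2}\left\{\frac1\lambda-\frac{s-v(s)}2\right\}.
$$

By this and (A.1), both $\Psi_\lambda$ and, for large $n$, $\Psi_n$ increase on $(0,1/\lambda]$. Removing that interval does not affect either depth.

A mixture of normals with variance $\tau$ is also a mixture of normals with any smaller variance, so $L$ is nonincreasing. So is $\vartheta$. For $S\le s\le s'$ and large $n$, both $g=\Psi_n$ and $g=\Psi_\lambda$ therefore satisfy

$$
g(s')\le g(s)+2/(\lambda S).
$$

A triple $s_1\le s_2\le s_3$ with $s_2\ge S$ thus contributes at most $2/(\lambda S)$ to the depth. In any other triple, replacing $s_3$ by $\min(s_3,S)$ loses at most that amount. So restriction to $[1/\lambda,S]$ changes either depth by at most $2/(\lambda S)$. Letting $n\to\infty$ and then $S\to\infty$ proves the limit.

If $\lambda\le\lambda_1$, then $\Psi_\lambda$ is nondecreasing and $\gamma(\lambda)=0$. If $\lambda>\lambda_1$, then $\Psi_\lambda'$ is negative at some point. It is positive at a later point, because $s-v(s)=-2s^2\vartheta'(s)/\vartheta(s)\to0$ as $s\to\infty$. The minimum between these two points is strictly below both endpoint values, so $\gamma(\lambda)>0$. □

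**Proof of Corollary 1:** Constants may now depend on $f_0$ and $\lambda$, and we work on the event $R\le\log n$. Since $\lambda>\lambda_2$, there is an $s_1$ with $\Psi_\lambda(s_1)>0$. Choose $S$ large and then $c>0$ small so that

$$
\log\vartheta(S)+2c\le\Psi_\lambda(s_1),\qquad\Psi_\lambda(S)\le-4c.
$$

(a) Let $x_1,\dots,x_D$ be the distinct data values. Under the Dirichlet process, consider the event that $|\log\tau-\log(s_1h^2)|\le n^{-3}$ and

$$
(1-1/n)\,\hat q(x_k)\le p_k\le\hat q(x_k),\qquad|\mu_k-x_k|\le n^{-3}\qquad(k\le D).
$$

For $\alpha\in[1/2,1]$ each $V_k$ has density at least $1/2$, and the map from $(V_1,\dots,V_D)$ to $(p_1,\dots,p_D)$ has Jacobian at most one. The event thus has prior probability at least $\exp\{-b/(s_1h^2)-CD\log^2n\}$.

On this event $l_n\ge l_n(\hat Q,s_1h^2)-C$. By (A.9),

$$
m_\infty(\mathbf X)\ge\exp\{\hat l+n\Psi_\lambda(s_1)-o_P(n)\}.
$$

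By (A.8), the set $\{\tau\ge Sh^2\}$ contributes at most $e^{\hat l}\vartheta(S)^n$ to $m_\infty(\mathbf X)$. This proves (a).

(b) There are at most $(n+1)^{3h^{-1}\log n}=e^{o(n)}$ frequency vectors with $R\le\log n$. Each has probability at most $\exp\{-n\sum\hat q\log(\hat q/q)\}$. Hence $\sum\hat q\log(\hat q/q)\to0$ in probability. Since $q(x)/\{hf_0(x)\}\to1$ uniformly for $|x|\le\log n$, we get

$$
\sum_i\log f_0(X_i)=\hat l+o_P(n).
$$

On $\mathcal N_\epsilon$ the log mixture density is at least $\log f_0(x)-C\epsilon(1+x^2)$. For small $\epsilon$, with probability tending to one, we therefore have $l_n\ge\hat l-cn$ and $\tau>Sh^2$ on all of $\mathcal N_\epsilon$.

The prior probability of $\mathcal N_\epsilon$ is positive for $N=d$ and takes one positive value for all $N>d$. So the initial law has density at most $G=Cm_N(\mathbf X)e^{cn-\hat l}$ relative to $\pi_N$. By (A.8), $\Lambda(Sh^2)\le\hat l-4cn+o(n)$. Lemma A.1 bounds the probability of crossing $Sh^2$ within $e^{cn}$ sweeps by $e^{-2cn+o(n)}$, uniformly in $N$. □

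**Proof of Theorem 3:** Let the distinct values $x_1,\dots,x_D$ have multiplicities $n_1,\dots,n_D$ and unweighted mean $\bar x$. Let $\mathcal T$ be the event that $K_i=K_j$ exactly when $X_i=X_j$. We bound $m_N(\mathbf X)$ from below by the contribution of $\mathcal T$.

*Prior probability of $\mathcal T$.* Let $r_k=\#\{i:K_i=k\}$. Under the Dirichlet process, integrating out the $V_k$ gives

$$
\Pr(\mathbf K\mid\alpha)=\frac{\Gamma(\alpha)}{\Gamma(\alpha+n)}\prod_{k\le\max_iK_i}\frac{\alpha\,r_k!}{\alpha+\sum_{l\ge k}r_l}.
$$

Condition on $\mathcal T$ and on the order of the $D$ clusters. The number of empty labels just before a cluster is then geometric with mean $\alpha/r$, where $r$ counts the observations in that cluster and all later ones. For the $j$th cluster from the end, $r\ge j$. The expected total number of these empty labels is thus at most $\alpha(1+\log D)$.

The truncated and untruncated labels can be coupled to agree when $\max_iK_i\le N$. Markov's inequality and the partition formula of Antoniak (1974) now give

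$$
{\Pr}_N(\mathcal T)\ge\beta\prod_{j=1}^D\Gamma(n_j),\qquad
\beta=E\left[\frac{\alpha^D\,\Gamma(\alpha)}{\Gamma(\alpha+n)}\left(1-\frac{\alpha(1+\log D)}{N-D+1}\right)_+\right].
$$

*Likelihood given $\mathcal T$.* The occupied means have the ${\rm N}(\mathbf 0,\sigma_\mu I+A\mathbf 1\mathbf 1^t)$ density, which we call $g$. Integrating them out gives

$$
m_N(\mathbf X\mid\mathcal T,\tau)=(2\pi\tau)^{-(n-D)/2}\Big(\prod_jn_j^{-1/2}\Big)\,E\,g(\mathbf x+\boldsymbol\zeta),\tag{A.10}
$$

where the $\zeta_j$ are independent ${\rm N}(0,\tau/n_j)$.

Put $a'=a+(n-D)/2$. Multiplying the prior of $\tau$ by $\tau^{-(n-D)/2}$ gives a multiple of the inverse gamma law with parameters $(a',b)$, whose mean is $b/(a'-1)$. Jensen's inequality in the form $Eg\ge\exp(E\log g)$ yields

$$
m_N(\mathbf X\mid\mathcal T)\ge(2\pi b)^{-(n-D)/2}\,\frac{\Gamma(a')}{\Gamma(a)}\Big(\prod_jn_j^{-1/2}\Big)(2\pi\sigma_\mu)^{-D/2}B_4,
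$$

where

$$
B_4=\left(1+\frac{DA}{\sigma_\mu}\right)^{-1/2}\exp\left\{-\frac{\sum_j(x_j-\bar x)^2+Db/(a'-1)}{2\sigma_\mu}-\frac{\bar x^2}{2A}\right\}.
$$

Now use $\Gamma(n_j)\ge\sqrt{2\pi}\,n_j^{n_j-1/2}e^{-n_j}$ and $\prod_jn_j\le(n/D)^D$. We obtain $m_N(\mathbf X)\ge e^{\hat l}B_1B_2B_3B_4$, with

$$
B_1=\left(\frac ne\right)^n\beta,\qquad
B_2=\left(\frac{Dh}{n\sqrt{\sigma_\mu}}\right)^D,\qquad
B_3=\left(\frac{h^2}{2\pi b}\right)^{(n-D)/2}\frac{\Gamma(a')}{\Gamma(a)}.
$$

*Evaluation.* Here $n=485$, $D=62$, $a'=211.51$, and $5.6\le\sqrt{\sigma_\mu}\le6.4$.

1. Restrict $\beta$ to $\alpha\in[10,11]$. The prior density is $4\alpha e^{-2\alpha}$, the factor in parentheses exceeds $1/4$, and $(n/e)^n\ge\Gamma(n)$. So $B_1\ge10^{63}\cdot9!\cdot496^{-11}e^{-22}$, and $\log B_1>67$.

2. We have $\log B_2\ge-62\log(3104/6.2)>-386$.

3. Stirling's bound gives $\log\Gamma(211.51)>919.2$. Also $\Gamma(0.01)<100$ and $211.5\log(2\pi)<388.8$. So $\log B_3>525$.

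4. The $x_j$ lie among 72 consecutive grid points, so $\sum_j(x_j-\bar x)^2\le0.01(72^3-72)/12<311$. Hence $\log B_4>-3.80-4.96-0.09>-9$.

Thus $m_N(\mathbf X)>e^{\hat l+197}$. Since $\vartheta(1/4)<1.0144$, inequality (A.8) bounds the likelihood on $\{\tau\ge h^2/4\}$ by $e^{\hat l+7}$. Therefore

$$
\pi_{150}(\sqrt\tau\ge0.05)<e^{-190}<4\times10^{-83}.
$$

*Number of clusters.* A cluster containing $k$ distinct grid values contributes at least $h^2(k^3-k)/12$ to RSS, wherever its mean lies. With at most 12 clusters, convexity gives

$$
{\rm RSS}\ge0.01\,(62^3/12^2-62)/12>1.327.
$$

The conditional law (1.2) of $\tau^{-1}$ then has mean below 361 and standard deviation below 24. By Chebyshev's inequality it gives probability at least $1/2$ to $\{\tau^{-1}\le400\}=\{\sqrt\tau\ge0.05\}$. The posterior probability of at most 12 clusters is therefore below $2e^{-190}<10^{-82}$. □

## REFERENCES

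Alston, C. L., and Mengersen, K. L. (2010), "Allowing for the Effect of Data Binning in a Bayesian Normal Mixture Model," *Computational Statistics and Data Analysis*, 54, 916–923.

Andrieu, C., Lee, A., Power, S., and Wang, A. Q. (2022), "Comparison of Markov Chains via Weak Poincaré Inequalities With Application to Pseudo-Marginal MCMC," *The Annals of Statistics*, 50, 3592–3618.

Antoniak, C. E. (1974), "Mixtures of Dirichlet Processes With Applications to Bayesian Nonparametric Problems," *The Annals of Statistics*, 2, 1152–1174.

Ascolani, F. (2026), "Posterior Concentration and Adaptation of the Mixing Measure in Dirichlet Process Mixtures," arXiv:2606.29109.

Campbell, T., Huggins, J. H., How, J. P., and Broderick, T. (2019), "Truncated Random Measures," *Bernoulli*, 25, 1256–1288.

Chiu, S.-T. (1991), "The Effect of Discretization Error on Bandwidth Selection for Kernel Density Estimation," *Biometrika*, 78, 436–441.

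Chlebicka, I., Łatuszyński, K., and Miasojedow, B. (2025), "Solidarity of Gibbs Samplers: The Spectral Gap," *The Annals of Applied Probability*, 35, 142–157.

Efron, B., and Stein, C. (1981), "The Jackknife Estimate of Variance," *The Annals of Statistics*, 9, 586–596.

Fernández, C., and Steel, M. F. J. (1999), "On the Dangers of Modelling Through Continuous Distributions: A Bayesian Perspective," in *Bayesian Statistics 6*, Oxford: Oxford University Press, pp. 213–238.

Hastie, D. I., Liverani, S., and Richardson, S. (2015), "Sampling From Dirichlet Process Mixture Models With Unknown Concentration Parameter: Mixing Issues in Large Data Implementations," *Statistics and Computing*, 25, 1023–1037.

Holley, R., and Stroock, D. (1988), "Simulated Annealing via Sobolev Inequalities," *Communications in Mathematical Physics*, 115, 553–569.

Ishwaran, H., and James, L. F. (2001), "Gibbs Sampling Methods for Stick-Breaking Priors," *Journal of the American Statistical Association*, 96, 161–173.

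——— (2002), "Approximate Dirichlet Process Computing in Finite Normal Mixtures: Smoothing and Prior Information," *Journal of Computational and Graphical Statistics*, 11, 508–532.

Ishwaran, H., and Zarepour, M. (2000), "Markov Chain Monte Carlo in Approximate Dirichlet and Beta Two-Parameter Process Hierarchical Models," *Biometrika*, 87, 371–390.

Izenman, A. J., and Sommer, C. J. (1988), "Philatelic Mixtures and Multimodal Densities," *Journal of the American Statistical Association*, 83, 941–953.

Lindsay, B. G. (1983), "The Geometry of Mixture Likelihoods: A General Theory," *The Annals of Statistics*, 11, 86–94.

Silverman, B. W. (1986), *Density Estimation for Statistics and Data Analysis*, London: Chapman and Hall.

Steele, J. M. (1986), "An Efron–Stein Inequality for Nonsymmetric Statistics," *The Annals of Statistics*, 14, 753–758.

Tosh, C., and Dasgupta, S. (2014), "Lower Bounds for the Gibbs Sampler Over Mixtures of Gaussians," in *Proceedings of the 31st International Conference on Machine Learning*.

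——— (2019), "The Relative Complexity of Maximum Likelihood Estimation, MAP Estimation, and Sampling," in *Proceedings of the 32nd Conference on Learning Theory*.

Venturi, L., Bandeira, A. S., and Bruna, J. (2019), "Spurious Valleys in One-Hidden-Layer Neural Network Optimization Landscapes," *Journal of Machine Learning Research*, 20(133), 1–34.
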